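\documentclass[a4paper,12pt]{article}
\usepackage{amssymb,amsmath}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\R}{{\mathbb{R}}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\sat}{\operatorname{sat}}

\title{An Exact Composition Theorem for\\ Bisimulation Functions\\[3mm]
{\large\it Technical Note}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Large dynamical systems are usually assembled from components, and one would like to
certify them from certificates of these components. We consider finitely many subsystems
interconnected through an arbitrary continuously differentiable map. Each has a locally
Lipschitz bisimulation function with a given positive decay rate and gain; for scalar
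subsystems, this function is assumed to vanish on the diagonal. We determine exactly which
decay rates and gains can be guaranteed for the interconnection of all such subsystems, and
we construct a bisimulation function achieving them. The condition is a bound on a switched
linear system with one state per subsystem. If no subsystem is scalar, or if the coupling is
linear, a single family of smooth subsystems is the worst case, and composition is always
possible if and only if this switched system is exponentially stable. For a loop of two
subsystems, we obtain the optimal constants in Girard's composition theorem. On an explicit
sequence of networks with nonlinear coupling, the result tolerates couplings stronger by an
unbounded factor than those allowed by sums, maxima or gain matrices.
\end{abstract}

\section{Introduction}

A model of a large engineered system is normally a list of components together with a
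description of their wiring. The components are small enough to be analysed one at a time,
while the whole often is not. It is therefore useful to know how much can be concluded from
the wiring and a few numbers attached to each component.

Bisimulation functions~\cite{GP} bound the distance between two trajectories of a system by
means of two such numbers, a decay rate $\lambda$ and an input gain $\gamma$. They are
closely related to incremental Lyapunov functions~\cite{Angeli}. Girard~\cite{Girard} proved
that, for two subsystems in feedback with $\gamma_1\gamma_2<\lambda_1\lambda_2$, a weighted
sum of their bisimulation functions is a bisimulation function for the loop.

Much more is now known. Small gain theorems compose Lyapunov and simulation functions over
finite networks~\cite{DRW,DIW,RZ,SZ,GSM} and infinite ones~\cite{Kawan}. The dissipativity
approach~\cite{ZA} also exploits the signs in a linear coupling. All these constructions
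return a sum or a maximum of rescaled functions of the subsystems. Contraction
theory~\cite{RBS,DJB} combines norms on the subsystems by an outer norm, which in~\cite{RBS}
can be any monotone norm, but it replaces each coupling block by its magnitude. Necessity
results are available for other descriptions of the subsystems, such as supply rates in a
loop~\cite{IJ}, or $L^2$ gains with a linear interconnection~\cite{MT,Shamma}.

In this note, we fix the coupling map, which may be nonlinear, and the constants
$(\lambda_i,\gamma_i)$ of finitely many subsystems. Theorem~\ref{th:main} characterizes the
pairs $(\lambda,\gamma)$ that these data guarantee for the interconnection (the function of
a scalar subsystem is assumed to vanish on the diagonal). No composition rule using the same
data can do better, whatever the form of the function it returns. Methods that use more
information on the subsystems, such as passivity, are outside this comparison. Sufficiency
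relies on the classical construction of extremal norms~\cite{RS,Barabanov,MP}. The main new
ingredient is in the proof of necessity. It is a smooth time-invariant subsystem whose
external input can prescribe its motion and its linearization independently, without
increasing its gain.

Section~2 defines the interconnection. Section~3 presents bisimulation functions, the
worst-case subsystem and the composition theorem, and then measures the improvement over
earlier conditions.

\section{Compositional Modelling with a Coupling Map}

We write $\|\cdot\|$ for the Euclidean norm and the matrix norm it induces, and
$[\cdot,\cdot]$ for concatenation. Consider $N$ subsystems
$$
\Sigma_i:\ \dot x_i(t)=f_i(x_i(t),v_i(t),w_i(t)),\qquad i=1,\dots,N,
$$
with $f_i$ locally Lipschitz and $x_i(t)\in\R^{n_i}$. The input $u_i=[v_i,w_i]$ has an
internal part $v_i(t)\in\R^{p_i}$ and an external part $w_i(t)\in\R^{q_i}$. Inputs are
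piecewise continuous. Let $n=n_1+\dots+n_N$ and $x=[x_1,\dots,x_N]$.

\begin{definition}
A coupling map is a $C^1$ map $\Psi=[\Psi_1,\dots,\Psi_N]$ with $\Psi_i:\R^n\to\R^{p_i}$.
The interconnection of $\Sigma_1,\dots,\Sigma_N$ through $\Psi$ is the system
$$
\Sigma:\ \dot x_i(t)=f_i\big(x_i(t),\Psi_i(x(t)),w_i(t)\big),\qquad i=1,\dots,N,
$$
with state $x$ and input $u=[w_1,\dots,w_N]$.
\end{definition}

The loop of~\cite{Girard} is the case $N=2$, $\Psi(x)=[x_2,x_1]$. We denote by
$\partial_j\Psi_i$ the Jacobian of $\Psi_i$ with respect to $x_j$.

\section{Composition of Bisimulation Functions}

\subsection{Bisimulation functions}

Consider a system $\dot x=f(x,u)$ on $\R^n$. For a function $V$ of two states, let
$$
D^+V=\limsup_{h\downarrow0}\frac{V(x+hf(x,u),\,x'+hf(x',u'))-V(x,x')}{h}.
$$

\begin{definition}
Let $\lambda>0$ and $\gamma\ge0$. A locally Lipschitz function $V:\R^n\times\R^n\to\R^+$ is
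a $(\lambda,\gamma)$-bisimulation function if, for all $x,x',u,u'$,
\begin{align}
\|x-x'\|&\le V(x,x'),\label{eq:b1}\\
D^+V&\le-\lambda V(x,x')+\gamma\|u-u'\|.\label{eq:b2}
\end{align}
\end{definition}

This is the definition of~\cite{Girard}, except that $V$ need not be smooth. The relaxation
is needed. Indeed, (\ref{eq:b2}) shows that
\begin{equation}\label{eq:equil}
f(x,u)=0\text{ for some }u\quad\Longrightarrow\quad V(x,x)=0,
\end{equation}
and (\ref{eq:b1}) then prevents $V$ from being differentiable at $(x,x)$. We use the
standard trajectory estimate in the following form.

\begin{theorem}\label{th:traj}
If $V$ is a $(\lambda,\gamma)$-bisimulation function, any two trajectories on $[t_0,T]$
satisfy
$$
\|x(T)-x'(T)\|\le e^{-\lambda(T-t_0)}V(x(t_0),x'(t_0))
+\gamma\int_{t_0}^Te^{-\lambda(T-t)}\|u(t)-u'(t)\|\,dt.
$$
\end{theorem}

{\it Proof}: The function $t\mapsto V(x(t),x'(t))$ is Lipschitz and its derivative equals
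$D^+V$ almost everywhere. Multiply (\ref{eq:b2}) by $e^{\lambda t}$, integrate, and use
(\ref{eq:b1}). $\blacksquare$

\subsection{A Worst-Case Subsystem}\label{sec:worst}

In the next lemma, an input $c$ selects the value and the Jacobians of a vector field at an
arbitrary point. The difficulty is that $c$ is itself an input, so that (\ref{eq:b2}) must
hold globally for variations of $c$ too.

\begin{lemma}\label{lem:univ}
Let $n,p\ge1$ and $\lambda,\gamma>0$. Let $\Pi$ be the open convex set of all
$$
\pi=(\bar\xi,\bar v,b,K,G)\in\R^n\times\R^p\times\R^n\times\R^{n\times n}\times\R^{n\times p}
$$
such that $K+K^T$ is positive definite and $\|G\|<\gamma$, and let $q$ be its dimension.
There exist a $C^\infty$ map $F:\R^n\times\R^p\times\R^q\to\R^n$ and a diffeomorphism
$C:\Pi\to\R^q$ such that:
\begin{itemize}
\item[(a)] $\|\xi-\xi'\|$ is a $(\lambda,\gamma)$-bisimulation function for
$\dot\xi=F(\xi,v,c)$ with input $[v,c]$;
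\item[(b)] for every $\pi\in\Pi$, at the point $(\bar\xi,\bar v,C(\pi))$ we have
$$
F=b,\qquad \partial_\xi F=-\lambda I-K,\qquad \partial_vF=G.
$$
\end{itemize}
\end{lemma}

{\it Proof}: We first build a bounded monotone map with Jacobian $K$ at the origin. On the
open unit ball of $\R^n$, let
$$
g_K(\rho)=K^{-1}\rho+\frac{\|\rho\|^2}{1-\|\rho\|^2}\,\rho.
$$
The symmetric part of $K^{-1}$ is positive definite; let $\kappa(K)>0$ be its least
eigenvalue. The Jacobian of the second term is symmetric, positive semidefinite, and zero at
$\rho=0$. Hence $\zeta^T\partial g_K(\rho)\zeta\ge\kappa(K)\|\zeta\|^2$ for all $\zeta$, so
$g_K$ is an injective local diffeomorphism. Since $\|g_K(\rho)\|\to\infty$ as
$\|\rho\|\to1$, its image is closed as well as open, and equals $\R^n$. The inverse $R_K$ is
smooth jointly in $K$ and its argument, and
$$
\|R_K\|<1,\quad R_K(0)=0,\quad \partial R_K(0)=K,\quad
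\|\partial R_K\|\le1/\kappa(K),\quad \zeta^T\partial R_K\,\zeta\ge0.
$$
The derivative of $R_K$ with respect to $K$ in a direction $E$ is
$\partial R_K\,K^{-1}EK^{-1}R_K$.

The map $\sat(v)=v/\sqrt{1+\|v\|^2}$ is bounded by $1$, is $1$-Lipschitz, and has Jacobian
$I$ at $0$. Let
$$
\hat F(\xi,v,\pi)=b-\lambda(\xi-\bar\xi)-R_K(\xi-\bar\xi)+G\sat(v-\bar v).
$$
This map has the value and Jacobians listed in (b) at $(\bar\xi,\bar v,\pi)$. At every point,
\begin{equation}\label{eq:jac}
\zeta^T\partial_\xi\hat F\,\zeta\le-\lambda\|\zeta\|^2,\qquad \|\partial_v\hat F\|\le\|G\|.
\end{equation}
The bounds above also show that $\partial_\pi\hat F$ is bounded uniformly in $(\xi,v)$ when
$\pi$ stays in a compact subset of $\Pi$.

We now slow down the dependence on $\pi$. Being open and convex, $\Pi$ is
$C^\infty$-diffeomorphic to $\R^q$; let $\chi\in\R^q$ be the resulting coordinate. The
quantity
$$
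\sup_{\xi,v}\|\partial_\chi\hat F\|\big/\sqrt{\gamma^2-\|G\|^2}
$$
is bounded on bounded sets of $\chi$. It is thus at most $\mu(\|\chi\|^2)$ for some smooth
nondecreasing function $\mu\ge1$. The map $\chi\mapsto c=\mu(\|\chi\|^2)\chi$ is a
diffeomorphism of $\R^q$, and its Jacobian $\mu I+2\mu'\chi\chi^T$ has an inverse of norm at
most $1/\mu$. Put $C(\pi)=c$ and $F(\xi,v,c)=\hat F(\xi,v,C^{-1}(c))$. Then (b) holds, and
$\|\partial_vF\|^2+\|\partial_cF\|^2\le\gamma^2$ everywhere. So $F$ is $\gamma$-Lipschitz in
$[v,c]$. By (\ref{eq:jac}), we also have
$$
(\xi-\xi')^T\big(F(\xi,v,c)-F(\xi',v,c)\big)\le-\lambda\|\xi-\xi'\|^2.
$$
These two facts give (a). $\blacksquare$

\medskip
Given $n_i,p_i$ and $\lambda_i,\gamma_i>0$, let $F_i$ and $C_i$ be provided by the lemma
with $p=p_i+1$. Consider the subsystem
\begin{equation}\label{eq:worst}
\dot\xi_i=F_i(\xi_i,[v_i,w_i^0],c_i),
\end{equation}
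whose external input is $w_i=[w_i^0,c_i]$, with $w_i^0$ scalar. If $n_i\ge2$, its state is
$x_i=\xi_i$. If $n_i=1$, we choose a smooth function $\eta_i:\R\to(0,1]$ and define its
state $x_i$ by the change of coordinate $\xi_i=\int_0^{x_i}dy/\eta_i(y)$. In both cases
$\|x_i-x_i'\|\le\|\xi_i-\xi_i'\|$. Since $D^+$ is unaffected by smooth changes of
coordinates, $V_i=\|\xi_i-\xi_i'\|$ is a $(\lambda_i,\gamma_i)$-bisimulation function. We
call $\Sigma_i^*$ this subsystem, with the choice $\eta_i(y)=1/(1+y^2)$ when $n_i=1$. It
depends only on $n_i,p_i,\lambda_i,\gamma_i$.

\subsection{An Exact Composition Result}

Fix the dimensions $n_i,p_i\ge1$, the constants $\lambda_i,\gamma_i>0$ and the coupling map
$\Psi$. A family $\Sigma_1,\dots,\Sigma_N$ with these dimensions is {\it admissible} if each
$\Sigma_i$ has a $(\lambda_i,\gamma_i)$-bisimulation function $V_i$, with $V_i(x_i,x_i)=0$
for all $x_i$ when $n_i=1$. The dimensions $q_i$ are not restricted. Define
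$z(x,x')\in\R^N$ and sets $S_i\subset\R^{n_i}$ by
$$
\begin{array}{lll}
z_i=V_i(x_i,x_i'),& S_i=\{s:\|s\|\le1\}&\text{ if }n_i\ge2,\\[1mm]
z_i=\sgn(x_i-x_i')\,V_i(x_i,x_i'),& S_i=[0,1]&\text{ if }n_i=1.
\end{array}
$$
The two cases differ because a scalar error cannot reverse its direction without vanishing.

Let $\mathcal A$ be the set of $N\times N$ matrices
\begin{equation}\label{eq:A}
A=-\diag(\lambda_i+d_i)+B,\qquad B_{ij}=\gamma_i\,a_i^T\,\partial_j\Psi_i(y)\,s_j,
\end{equation}
where $y\in\R^n$, $d_i\ge0$, $s_j\in S_j$, and $a_i\in\R^{p_i}$ with $\|a_i\|\le1$. A
{\it product of duration $T$} is a matrix $P=e^{\tau_kA_k}\cdots e^{\tau_1A_1}$ with
$A_l\in\mathcal A$, $\tau_l\ge0$ and $\tau_1+\dots+\tau_k=T$. Let $\Gamma=\diag(\gamma_i)$.

For a norm $\nu$ on $\R^N$, we denote by $\nu'(z;\zeta)$ its one-sided derivative at $z$ in
the direction $\zeta$. It is continuous and sublinear in $\zeta$, and
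$\nu'(z;\zeta)\le(\nu(z+h\zeta)-\nu(z))/h\le\nu(\zeta)$ for $h>0$.

\begin{theorem}\label{th:main}
For $\lambda>0$ and $\gamma\ge0$, the following are equivalent.
\begin{itemize}
\item[(i)] The interconnection of every admissible family has a
$(\lambda,\gamma)$-bisimulation function.
\item[(ii)] For every $T\ge0$ and every product $P$ of duration $T$,
\begin{equation}\label{eq:cond}
\|P\,\Gamma\|\le\gamma e^{-\lambda T}.
\end{equation}
\item[(iii)] There is a norm $\nu$ on $\R^N$ such that, for all $z\in\R^N$ and
$A\in\mathcal A$,
\begin{equation}\label{eq:norm}
\|z\|\le\nu(z)\le\gamma\|\Gamma^{-1}z\|,\qquad \nu'(z;Az)\le-\lambda\nu(z).
\end{equation}
\end{itemize}
For any norm as in (iii), the function in (i) can be taken to be
\begin{equation}\label{eq:V}
V(x,x')=\nu(z(x,x')).
\end{equation}
If all $n_i\ge2$, or if $\Psi$ is linear, these statements are also equivalent to:
\begin{itemize}
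\item[(iv)] The interconnection of $\Sigma_1^*,\dots,\Sigma_N^*$ has a
$(\lambda,\gamma)$-bisimulation function.
\end{itemize}
\end{theorem}

{\it Proof}: {\it (ii) implies (iii).} Take the supremum over all products and their
durations,
\begin{equation}\label{eq:extremal}
\nu(z)=\sup e^{\lambda T}\|Pz\|.
\end{equation}
The case $T=0$ gives $\nu(z)\ge\|z\|$, and (\ref{eq:cond}) gives
$\nu(z)\le\gamma\|\Gamma^{-1}z\|$. So $\nu$ is a norm. For $A\in\mathcal A$ and $h>0$, the
matrix $Pe^{hA}$ is a product of duration $T+h$. Hence
$\nu(e^{hA}z)\le e^{-\lambda h}\nu(z)$, and we differentiate at $h=0$.

\medskip
{\it (iii) implies (i).} The map $z$ is locally Lipschitz. For $n_i=1$, this holds because
$z_i=\pm V_i$ on two closed half-planes and $V_i$ vanishes on their common boundary. So the
function (\ref{eq:V}) is locally Lipschitz, and $V\ge\|z\|\ge\|x-x'\|$.

Fix $x,x'$ and external inputs $w_i,w_i'$. Choose a sequence $h\downarrow0$ realizing the
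upper limit $D^+V$, along which the difference quotients of $z$ converge to some vector
$\dot z$. Then $D^+V=\nu'(z;\dot z)$. Let
$$
\rho_i=\|\Psi_i(x)-\Psi_i(x')\|+\|w_i-w_i'\|.
$$
Since $|z_i|=V_i$, inequality (\ref{eq:b2}) for $\Sigma_i$ gives
$\sgn(z_i)\dot z_i\le-\lambda_i|z_i|+\gamma_i\rho_i$ if $z_i\ne0$, and
$|\dot z_i|\le\gamma_i\rho_i$ if $z_i=0$. In both cases,
$$
\dot z_i=-(\lambda_i+d_i)z_i+\gamma_i\theta_i\rho_i
\quad\text{for some }d_i\ge0,\ |\theta_i|\le1.
$$
Choose $a_i$ in the unit ball such that
$a_i^T(\Psi_i(x)-\Psi_i(x'))=\theta_i\|\Psi_i(x)-\Psi_i(x')\|$, and let
$\omega_i=\theta_i\|w_i-w_i'\|$. By (\ref{eq:b1}), $x_j-x_j'=s_jz_j$ for some $s_j\in S_j$.
Therefore
$$
\Psi_i(x)-\Psi_i(x')=\int_0^1\sum_j\partial_j\Psi_i\big(x'+r(x-x')\big)\,s_jz_j\,dr.
$$
It follows that $\dot z=\int_0^1A(r)z\,dr+\Gamma\omega$, where $A(r)\in\mathcal A$ and
$\|\omega\|\le\|u-u'\|$. By sublinearity and (\ref{eq:norm}),
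$$
D^+V\le\int_0^1\nu'(z;A(r)z)\,dr+\nu(\Gamma\omega)\le-\lambda V+\gamma\|u-u'\|.
$$

\medskip
{\it (i) implies (ii).} We proceed in three steps.

{\it Step 1: choice of the subsystems.} Let $\mathcal A_0$ consist of the matrices
(\ref{eq:A}) whose parameters satisfy
\begin{equation}\label{eq:A0}
\|a_i\|<1,\quad d_i>0,\quad \|s_j\|=1\text{ if }n_j\ge2,\quad 0<s_j\le1\text{ if }n_j=1.
\end{equation}
The matrix (\ref{eq:A}) is continuous in its parameters and affine in $(s_1,\dots,s_N)$, so
$\mathcal A$ lies in the closed convex hull of $\mathcal A_0$. By the Lie product formula,
every product is a limit of products of the same duration with factors from $\mathcal A_0$.
It is thus enough to prove (\ref{eq:cond}) for such a product $P$, and by continuity we may
assume $T>0$.

Let $(y^l,a^l,s^l,d^l)$, $l=1,\dots,k$, be the parameters of its factors. After appending a
factor of duration zero, we may assume that $\|s_j^k\|=1$ for all $j$. By continuity again,
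we may assume that $y_j^1,\dots,y_j^k$ are distinct whenever $n_j=1$. For each such $j$,
choose a smooth $\eta_j:\R\to(0,1]$ with
\begin{equation}\label{eq:interp}
\eta_j(y_j^l)=s_j^l,\qquad l=1,\dots,k.
\end{equation}
The corresponding subsystems (\ref{eq:worst}) are admissible. By (i), their interconnection
has a $(\lambda,\gamma)$-bisimulation function $W$. Lemma~\ref{lem:univ}(b) with $b=0$ shows
that every state of the interconnection is an equilibrium for some input. By
(\ref{eq:equil}), $W$ vanishes on the diagonal.

{\it Step 2: realization of a curve of parameters.} Let $(y(t),a(t),s(t),d(t))$,
$0\le t\le T$, be a $C^1$ curve satisfying (\ref{eq:A0}), with $s_j(t)=\eta_j(y_j(t))$ when
$n_j=1$, and with $\|s_j(T)\|=1$ for all $j$. Let $A(t)$ be given by (\ref{eq:A}), and let
$Z$ be the transition matrix of $\dot z=A(t)z$ from $0$ to $T$. We claim that
\begin{equation}\label{eq:Z}
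\|Z\,\Gamma\|\le\gamma e^{-\lambda T}.
\end{equation}

Fix $\omega\in\R^N$ and $0<h<1$. Extend the parameters to $[-h,0)$ by $y=y(0)$, $s=s(0)$,
$a=0$ and $d_i=1$. Let $\beta(t)=1-h$ on $[-h,0)$ and $\beta(t)=0$ on $[0,T]$. Put
$\hat s_i=s_i$ if $n_i\ge2$ and $\hat s_i=1$ if $n_i=1$. Let $\bar\xi_i(t)$ be the point
$y_i(t)$ written in the coordinate $\xi_i$. We apply the piecewise continuous inputs
$$
c_i(t)=C_i\big(\bar\xi_i,\ [\Psi_i(y),0],\ \dot{\bar\xi}_i,\ K_i,\ G_i\big),
$$
where
$$
K_i=d_iI-\dot{\hat s}_i\hat s_i^T+\hat s_i\dot{\hat s}_i^T,\qquad
G_i=\gamma_i\,\hat s_i\,[a_i,\beta]^T.
$$
They are well defined since $K_i+K_i^T=2d_iI$ and $\|G_i\|<\gamma_i$. We also apply
$w_i^0=\varepsilon\omega_i/h$ on $[-h,0)$ and $w_i^0=0$ on $[0,T]$. Let $x^\varepsilon$ be
the resulting trajectory with $x^\varepsilon(-h)=y(0)$.

By Lemma~\ref{lem:univ}(b), $x^0(t)=y(t)$. The vector field is $C^1$ in the state and in
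$\varepsilon$. Hence, for small $\varepsilon$, $x^\varepsilon$ exists on $[-h,T]$ and is
differentiable in $\varepsilon$. Let $\delta x_i$ and $\zeta_i$ be the derivatives of
$x_i^\varepsilon$ and $\xi_i^\varepsilon$ at $\varepsilon=0$. We have $\delta x_i=\zeta_i$
if $n_i\ge2$, and $\delta x_i=\eta_i(y_i)\zeta_i$ if $n_i=1$. By Lemma~\ref{lem:univ}(b),
$$
\dot\zeta_i=-(\lambda_iI+K_i)\zeta_i
+\gamma_i\hat s_i\Big(a_i^T\sum_j\partial_j\Psi_i(y)\,\delta x_j+\frac{\beta\omega_i}{h}\Big),
\qquad\zeta_i(-h)=0.
$$
Since $\|\hat s_i\|=1$, we have $-K_i\hat s_i=-d_i\hat s_i+\dot{\hat s}_i$. Substitution then
shows that the solution is $\zeta_i=\hat s_iz_i$, $\delta x_i=s_iz_i$, where $z(t)\in\R^N$
solves
$$
\dot z=A(t)z+\frac{\beta(t)}{h}\,\Gamma\omega,\qquad z(-h)=0.
$$
In particular, $\|\delta x(T)\|=\|z(T)\|=\|Zz(0)\|$. On the other hand,
Theorem~\ref{th:traj} applied to $W$ gives
$$
\|x^\varepsilon(T)-x^0(T)\|\le\gamma\int_{-h}^0e^{-\lambda(T-t)}
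\frac{|\varepsilon|\,\|\omega\|}{h}\,dt\le|\varepsilon|\,\gamma e^{-\lambda T}\|\omega\|.
$$
So $\|Zz(0)\|\le\gamma e^{-\lambda T}\|\omega\|$. On $[-h,0)$ we have
$A(t)=-\diag(\lambda_i+1)$, hence $z(0)\to\Gamma\omega$ as $h\to0$. This proves
(\ref{eq:Z}).

{\it Step 3: passage to the product.} Join consecutive parameters $(y^l,a^l,s^l,d^l)$ by
fixed smooth paths that satisfy (\ref{eq:A0}), have zero speed at their ends, and obey
$s_j=\eta_j(y_j)$ when $n_j=1$. This is possible by (\ref{eq:interp}) and because the unit
sphere of $\R^{n_j}$ is connected for $n_j\ge2$. For $0<\delta<1$, hold the $l$-th
parameters during a time $(1-\delta)\tau_l$, and spend the remaining time $\delta T$ on the
connecting paths. Step~2 applies to this curve. The matrix $A(t)$ involves no derivative of
the parameters, so it is bounded independently of $\delta$. Therefore $Z\to P$ as
$\delta\to0$, and (\ref{eq:Z}) gives (\ref{eq:cond}).

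\medskip
{\it Statement (iv).} Clearly (i) implies (iv). The three steps used (i) only for the family
chosen in Step~1. If all $n_i\ge2$, this family is $\Sigma_1^*,\dots,\Sigma_N^*$. If $\Psi$
is linear, the matrix (\ref{eq:A}) does not depend on $y$. We can then keep
$\eta_j(y)=1/(1+y^2)$, which takes every value in $(0,1]$, and choose the points $y_j^l$ so
that (\ref{eq:interp}) holds. In both cases (iv) implies (ii). $\blacksquare$

\medskip
If the function $V_i$ of a scalar subsystem does not vanish on the diagonal, one can set
$z_i=V_i$ and $S_i=[-1,1]$. The proof that (ii) and (iii) are sufficient is then unchanged.

The equivalence with (iv) also settles the case where the constants of the interconnection
are allowed to depend on the subsystems. Call $\mathcal A$ {\it exponentially stable} if
there are $c,\lambda>0$ such that $\|P\|\le ce^{-\lambda T}$ for all $T$ and all products of
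duration $T$.

\begin{corollary}\label{cor:qual}
Assume that all $n_i\ge2$, or that $\Psi$ is linear. The interconnection of every admissible
family has a bisimulation function if and only if $\mathcal A$ is exponentially stable.
\end{corollary}

{\it Proof}: Exponential stability means that (ii) holds for some $(\lambda,\gamma)$, which
gives (i). Conversely, if the interconnection of the $\Sigma_i^*$ has a bisimulation
function, then (iv) holds for some $(\lambda,\gamma)$. $\blacksquare$

\medskip
In the setting of the next corollary, finitely many weighted sums suffice, at an arbitrarily
small cost. The approximation argument is the usual one for polyhedral Lyapunov
functions~\cite{MP}.

\begin{corollary}
Assume that all $n_i\ge2$, that $\Psi$ has a bounded Jacobian, and that (ii) holds. Let
$0<\lambda'<\lambda$ and $\gamma'>\gamma$. There are finitely many nonnegative vectors
$\alpha^k\in\R^N$ such that, for every admissible family,
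$$
V(x,x')=\max_k\sum_{i=1}^N\alpha_i^kV_i(x_i,x_i')
$$
is a $(\lambda',\gamma')$-bisimulation function for the interconnection.
\end{corollary}

{\it Proof}: The set $\mathcal A$ is invariant under conjugation by diagonal sign matrices,
so the norm (\ref{eq:extremal}) depends only on the $|z_i|$. Taking a fine finite subset of
the nonnegative part of its dual unit ball and rescaling, we obtain for any $\varepsilon>0$
a norm $\tilde\nu(z)=\max_k\sum_i\alpha_i^k|z_i|$ with
$\nu\le\tilde\nu\le(1+\varepsilon)\nu$.

The matrices (\ref{eq:A}) with $d=0$ form a bounded set. So there is $c$ such that, for these
matrices and $0<h\le1$, $\nu(z+hAz)\le(e^{-\lambda h}+ch^2)\nu(z)$. Choose $h$, and then
$\varepsilon$, so that $(1+\varepsilon)(e^{-\lambda h}+ch^2)\le1-\lambda'h$ and
$(1+\varepsilon)\gamma\le\gamma'$. Then $\tilde\nu(z+hAz)\le(1-\lambda'h)\tilde\nu(z)$, hence
$\tilde\nu'(z;Az)\le-\lambda'\tilde\nu(z)$. This extends to all $d\ge0$ because
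$\tilde\nu'(z;-\diag(d_i)z)\le0$. Thus $\tilde\nu$ satisfies (iii) for $(\lambda',\gamma')$.
$\blacksquare$

\medskip
For the loop of~\cite{Girard}, the answer is explicit.

\begin{corollary}\label{cor:two}
Let $N=2$, $\Psi(x)=[x_2,x_1]$, and
$$
\lambda^*=\frac{\lambda_1+\lambda_2-\sqrt{(\lambda_1-\lambda_2)^2+4\gamma_1\gamma_2}}{2},
\qquad\gamma^*=\max(\gamma_1,\gamma_2).
$$
Then (i) holds if and only if $\lambda\le\lambda^*$ and $\gamma\ge\gamma^*$. We have
$\lambda^*>0$ exactly when $\gamma_1\gamma_2<\lambda_1\lambda_2$, and in that case
$$
V=\sqrt{\gamma^*\big(V_1^2/\gamma_1+V_2^2/\gamma_2\big)}
$$
is a $(\lambda^*,\gamma^*)$-bisimulation function.
\end{corollary}

{\it Proof}: Taking $T=0$ in (\ref{eq:cond}) gives $\gamma\ge\gamma^*$. The matrix
$\left(\begin{smallmatrix}-\lambda_1&\gamma_1\\ \gamma_2&-\lambda_2\end{smallmatrix}\right)$
belongs to $\mathcal A$ and has the eigenvalue $-\lambda^*$, so (\ref{eq:cond}) also gives
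$\lambda\le\lambda^*$. Conversely, let $Q(z)=z^T\Gamma^{-1}z$. For $A\in\mathcal A$,
$$
z^T\Gamma^{-1}Az\le-\frac{\lambda_1}{\gamma_1}z_1^2-\frac{\lambda_2}{\gamma_2}z_2^2
+2|z_1z_2|\le-\lambda^*Q(z),
$$
because $\lambda^*$ is the least eigenvalue of the symmetric matrix with diagonal
$(\lambda_1,\lambda_2)$ and off-diagonal entry $-\sqrt{\gamma_1\gamma_2}$. Moreover,
$\|z\|^2\le\gamma^*Q(z)\le(\gamma^*)^2\|\Gamma^{-1}z\|^2$. So $\nu=\sqrt{\gamma^*Q}$
satisfies (\ref{eq:norm}). $\blacksquare$

\medskip
The same computation is valid with $S_i=[-1,1]$, so this function $V$ needs no assumption on
the diagonal. The gain obtained in~\cite{Girard} is at least $\gamma_1+\gamma_2$. Weighted
Euclidean norms and the rate $\lambda^*$ are familiar from contraction theory~\cite{DJB}; the
corollary shows that both constants are optimal among all bisimulation functions.

\subsection{Comparison with Earlier Conditions}

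By Theorem~\ref{th:main}, any condition on the data that guarantees a pair
$(\lambda,\gamma)$ implies (\ref{eq:cond}). We now show that the difference can be large.
Take $N=m^2$ subsystems indexed by pairs $(j,i)\in\{1,\dots,m\}^2$, with scalar states and
internal inputs, and with all rates and gains equal to $1$. Let
$$
\sigma_k(x)=\sum_lx_{kl},\qquad \nu(z)=\sqrt m\,\max_j\sum_i|z_{ji}|.
$$
We have $\|z\|\le\nu(z)\le m\|z\|$. For $A$ and $B$ as in (\ref{eq:A}), sublinearity gives
\begin{equation}\label{eq:test}
\nu'(z;Az)\le-\nu(z)+\nu(Bz).
\end{equation}

Let $m\ge4$ be a power of two and let $H$ be an $m\times m$ Hadamard matrix, so that
$H_{ik}=\pm1$ and $\|H\|=\sqrt m$. Let $\psi$ be a smooth function with $0\le\psi'\le1$,
$\psi'=0$ outside $(0,1)$ and $\psi'=1$ on $[1/4,3/4]$. For $g_1,g_2\ge0$, consider the
coupling
$$
\Psi_{ji}(x)=g_1\,\psi(L(x)-i)+\frac{g_2}{m^{3/2}}\sum_kH_{ik}\,\psi(\sigma_k(x)),\qquad
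L(x)=\log\Big(\frac1m\sum_ke^{\sigma_k(x)}\Big).
$$

\begin{proposition}\label{prop:gap}
For this coupling, the following hold.
\begin{itemize}
\item[(a)] If $g_1+g_2<1$, then $\sqrt m\max_j\sum_iV_{ji}$ is a
$(1-g_1-g_2,\,m)$-bisimulation function for the interconnection of every admissible family.
\item[(b)] If $g_2\ge1/\sqrt m$, there is a state at which the matrix of magnitudes
$|\partial_{kl}\Psi_{ji}|$ has spectral radius at least $1$.
\item[(c)] Let $g_1\ge2/m$, and take the admissible subsystems
$\dot x_{ji}=-x_{ji}+v_{ji}$ with $V_{ji}=|x_{ji}-x_{ji}'|$. Let
$\phi_{ji}:\R^+\to\R^+$ be any strictly increasing $C^1$ functions with $\phi_{ji}(0)=0$.
Then each of $\sum\phi_{ji}(V_{ji})$ and $\max\phi_{ji}(V_{ji})$ increases along some pair of
trajectories of the interconnection.
\end{itemize}
\end{proposition}

{\it Proof}: (a) Given $B$ and $z$, let $\zeta_k=\sum_ls_{kl}z_{kl}$, so that
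$\|\zeta\|_\infty\le\nu(z)/\sqrt m$. The derivatives of $L$ with respect to the $\sigma_k$
are nonnegative and sum to $1$. Hence
$$
|(Bz)_{ji}|\le g_1\psi'(L-i)\|\zeta\|_\infty+g_2m^{-3/2}|(H\tilde\zeta)_i|,\qquad
\tilde\zeta_k=\psi'(\sigma_k)\zeta_k.
$$
Now $\sum_i\psi'(L-i)\le1$ and $\|H\tilde\zeta\|_1\le m^{3/2}\|\zeta\|_\infty$. So
$\nu(Bz)\le(g_1+g_2)\nu(z)$, and we conclude by (\ref{eq:test}) and Theorem~\ref{th:main}.

(b) Where all $\sigma_k=1/2$, we have $L=1/2$, and all the magnitudes equal $g_2m^{-3/2}$.
The spectral radius is then $g_2\sqrt m$.

(c) Fix indices $k,i$ and a vector $r$ with entries in $[0,1/(4m)]$. Take $x'$ with
$\sigma_k(x')=i+1/3+\log m$, let its other row sums tend to $-\infty$, and put $x=x'+r$.
Eventually, the second term of $\Psi$ takes the same value at $x$ and $x'$, and both $L(x)$
and $L(x')$ lie in $[i+1/4,i+3/4]$. For the trajectories starting from $x$ and $x'$, we then
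have at time $0$
\begin{equation}\label{eq:diff}
\frac{d}{dt}(x_{jl}-x_{jl}')=
\begin{cases}-r_{jl}+g_1\sigma_k(r)+o(1)&\text{if }l=i,\\ -r_{jl}&\text{if }l\ne i.\end{cases}
\end{equation}

For the maximum, choose $r$ with positive entries such that all $\phi_{jl}(r_{jl})$ are
equal. Let $r_{ji}$ be its smallest entry, and take any $k$. Since
$g_1\sigma_k(r)\ge2r_{ji}$, (\ref{eq:diff}) shows that $V_{ji}$ increases, and so does the
maximum.

For the sum, the intermediate value theorem gives $\varepsilon>0$ and numbers
$\rho_{jl}\in(0,1/(4m)]$ with $\rho_{jl}\phi_{jl}'(\rho_{jl})=\varepsilon$ for all $(j,l)$.
By the Cauchy--Schwarz inequality,
$$
\sum_{k,i}\sigma_k(\rho)\sum_j\frac1{\rho_{ji}}
=\Big(\sum_{k,l}\rho_{kl}\Big)\Big(\sum_{j,i}\frac1{\rho_{ji}}\Big)\ge m^4.
$$
So $\sigma_k(\rho)\sum_j1/\rho_{ji}\ge m^2$ for some $k,i$. Let $r$ agree with $\rho$ on the
$2m-1$ positions of row $k$ and column $i$, and vanish elsewhere. By (\ref{eq:diff}), the
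derivative of the sum at time $0$ is at least $\varepsilon(g_1m^2-(2m-1))+o(1)$, which is
eventually positive. $\blacksquare$

\medskip
Take $g_1=2g/m$ and $g_2=g/\sqrt m$, so that $g$ is the strength of the coupling. For
$g\ge1$, no sum or maximum of rescaled functions $V_{ji}$ as in (c) can serve, and tests on
the matrix of magnitudes fail even when applied state by state as in~\cite{RBS}.
Theorem~\ref{th:main} applies for all $g<N^{1/4}/2$.

The improvement is strict for linear couplings as well. Let now $H$ be any nonzero
$m\times m$ matrix, let $g>0$, and put
$$
\Psi_{ji}(x)=g\sum_kH_{ik}\sigma_k(x),\qquad
\|H\|_{\infty,1}=\max_{\delta\in\{-1,1\}^m}\|H\delta\|_1.
$$
As in (a), $\nu(Bz)\le g\|H\|_{\infty,1}\nu(z)$. If $\delta$ attains the maximum, the choice
$s_{ji}=1$, $a_{ji}=\delta_j\sgn(H\delta)_i$ and $z_{ji}=\delta_j|(H\delta)_i|$ gives
$Bz=g\|H\|_{\infty,1}z$. By (\ref{eq:test}), Theorem~\ref{th:main} and
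Corollary~\ref{cor:qual}, composition is always possible if and only if
$g\|H\|_{\infty,1}<1$.

For $H=\left(\begin{smallmatrix}1&1\\1&-1\end{smallmatrix}\right)$, this reads $g<1/2$. The
spectral radius condition requires $g<1/4$. Squaring the $V_{ji}$ gives storage functions
with supply rates $|v_{ji}-v_{ji}'|^2-|x_{ji}-x_{ji}'|^2$ for equal external inputs. With
these, the condition of~\cite{ZA} asks for positive weights such that
$\sum\alpha_{ji}(\Psi_{ji}(x)^2-x_{ji}^2)\le0$ for all $x$. Adding these inequalities for
the indicator vectors of the two rows gives $g\le1/(2\sqrt2)$. The numbers $2$ and $2\sqrt2$
are the familiar classical and quantum bounds in the Clauser--Horne--Shimony--Holt
inequality.

This family also shows the price of exactness. Computing $\|H\|_{\infty,1}$ is
NP-hard~\cite{Rohn}, and so is deciding whether composition is always possible. The use of
this norm to prove the hardness of robustness questions goes back to~\cite{PR}.

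\section{Conclusions}

For a finite network with a $C^1$ coupling map, we have characterized the rates and gains
that can be guaranteed for all admissible subsystems. They are achieved by a norm of the
bisimulation functions of the subsystems, taken with a sign for scalar ones. Sums and maxima
do not suffice in general.

Necessity is meant in the worst case, and a particular network may have a bisimulation
function when (\ref{eq:cond}) fails. One question is left open. For scalar subsystems with a
nonlinear coupling, Theorem~\ref{th:main} is exact for each prescribed pair
$(\lambda,\gamma)$, but we do not know whether Corollary~\ref{cor:qual} remains true.

\end{document}
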